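\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\Oh{\mathcal{O}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The standard V-cycle with incomplete Cholesky smoothing is robust
for reaction-diffusion problems on Bakhvalov meshes, but not on
Shishkin meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classical multigrid V-cycle for central difference
approximations of $-\eps^2\Delta u+bu=f$ on tensor-product meshes of
the unit square, where $0<\eps\le1$ and $b$ lies between two positive
constants. The cycle uses standard coarsening, bilinear interpolation,
and either damped zero-fill incomplete Cholesky smoothing or
alternating zebra line smoothing. We prove that it converges uniformly
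in $\eps$ and in the number $N$ of mesh intervals if, on every level,
neighbouring mesh widths are comparable once they are capped at
$\eps$. Aspect ratios are unrestricted, the direction of strong
coupling may change across the domain, and Bakhvalov meshes are
included. The result extends to three dimensions with plane smoothing.
On Shishkin meshes the conclusion is false: for $\eps=1/N$, the
contraction number is at least $1-N^{-1/2+o(1)}$ for every damped
incomplete Cholesky smoother with boundedly many entries per column,
in any ordering. A Chebyshev-stabilised cycle is robust on these
meshes and has linear cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the linear systems obtained by discretising the
reaction-diffusion problem
\begin{equation}\label{eq:pde}
-\eps^2\Delta u+b(x,y)u=f(x,y)\quad\text{in }\Omega=(0,1)^2,
\qquad u=g\quad\text{on }\partial\Omega,
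\end{equation}
where $0<\eps\le1$ and $0<\beta^2\le b\le b^*$. Take a tensor-product
mesh with $N=2^J$ intervals in each direction, of widths $h_i$ and
$k_j$, and put $\bar h_i=(h_i+h_{i+1})/2$ and
$\bar k_j=(k_j+k_{j+1})/2$. The symmetrised central difference scheme
has the positive definite matrix $A$ given by
\begin{multline}\label{eq:scheme}
(AU)_{ij}=\eps^2\bar k_j\Big(\frac{U_{ij}-U_{i-1,j}}{h_i}
+\frac{U_{ij}-U_{i+1,j}}{h_{i+1}}\Big)\\
+\eps^2\bar h_i\Big(\frac{U_{ij}-U_{i,j-1}}{k_j}
+\frac{U_{ij}-U_{i,j+1}}{k_{j+1}}\Big)
+\bar h_i\bar k_j\,b(x_i,y_j)U_{ij}.
\end{multline}
To resolve the boundary layers one normally uses either a graded
Bakhvalov mesh or a piecewise uniform Shishkin mesh~\cite{Linss}. One
then wants a solver whose cost is proportional to the number of
unknowns, uniformly in $\eps$.

MacLachlan and Madden~\cite{MM} found that direct solvers slow down
when $\eps$ is small. Nhan and Madden~\cite{NM15} explained this, on
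uniform meshes, by determining the magnitude of the fill-in in the
Cholesky factor. They left open the analysis of the edge layers, where
the cells are long and thin, and proposed that the smallness of the
fill-in be exploited through incomplete factorisation. Used alone as a
preconditioner, an incomplete factor gives bounds that are robust in
$\eps$ but grow with $N$~\cite{NM21}. The classical way to remove such
growth is to use the factor as a multigrid smoother. Together with
alternating line relaxation, this has been a standard prescription for
stretched meshes since the early 1980s~\cite{Kettler,TOS}.

The convergence theory does not cover layer-adapted meshes. The
analyses of incomplete factorisation and line smoothers by
Wittum~\cite{Wittum}, Stevenson~\cite{Stevenson}, Neuss~\cite{Neuss},
Bramble and Zhang~\cite{BZ}, and Wu et al.~\cite{WCXX} assume a fixed
direction of strong coupling. B\"orm and Hiptmair~\cite{BH} use
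semi-coarsening, and Olshanskii and Reusken~\cite{OR} treat
\eqref{eq:pde} on quasi-uniform meshes. On a layer-adapted mesh, by
contrast, the coupling is strong horizontally along two sides of
$\Omega$, strong vertically along the other two, and isotropic in
parts of the corners. The preconditioner of~\cite{MM} treats these
regions separately, and is analysed for small $\eps N$. Gaspar,
Clavero and Lisbona~\cite{GCL} report experiments in which standard
multigrid had to be modified on Shishkin meshes. In two dimensions,
linear cost can be attained by graph-theoretic
preconditioners~\cite{KM}, but this says nothing about the classical
method.

We settle the robustness of the classical V-cycle for both of the
standard meshes, and the two answers differ. For $0\le\ell\le J$, the
mesh of \emph{level} $\ell$ retains every $2^{J-\ell}$th mesh line. We
call the mesh \emph{$K$-graded} if, on every level and in each
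coordinate direction, any two adjacent intervals $I$ and $I'$ satisfy
\begin{equation}\label{eq:graded}
\min\{|I|,\eps\}\le K\min\{|I'|,\eps\}.
\end{equation}
Bakhvalov meshes are $K$-graded with $K$ independent of $\eps$ and
$N$. For the cycle defined in Section~\ref{sec:cycle}, we prove the
following.
\begin{itemize}
\item On every $K$-graded mesh, the V-cycle with damped zero-fill
incomplete Cholesky smoothing in the natural ordering, or with
alternating zebra line smoothing, has a contraction number bounded
away from $1$, independently of $\eps$ and $N$
(Theorem~\ref{thm:2D}). The same holds on $K$-graded meshes in three
dimensions with inexact plane smoothing (Theorem~\ref{thm:3D}).
\item On the Shishkin mesh with $\eps=1/N$, these two-dimensional
cycles have contraction number at least $1-CN^{-1}\ln^2N$. Reordering
the unknowns, or keeping any bounded number of entries in each column
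of the factor, leaves it above $1-CN^{-1/2}\ln^{3/2}N$
(Theorem~\ref{thm:fail}).
\item The two-grid method is nevertheless robust on Shishkin meshes,
and Chebyshev stabilisation turns it into a robust method of cost
$\Oh(N^2)$ (Theorem~\ref{thm:amli}).
\end{itemize}
We know of no earlier proof of uniform V-cycle convergence with
standard coarsening that allows unbounded anisotropy in both
coordinate directions within one problem. The key is the magnitude of
the first discarded fill-in entry. It shows that, on a $K$-graded
mesh, incomplete factorisation has the same effect as adding a
reaction term determined by the \emph{longest} side of each cell. What
remains for the coarse meshes is therefore an isotropic problem.

Section~\ref{sec:graded} treats graded meshes,
Section~\ref{sec:shishkin} treats Shishkin meshes, and
Section~\ref{sec:conclusion} records what remains open. We write
$X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$.
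The constant may depend on $\beta$, $b^*$, the smoothing parameters
$\omega$ and $\nu$, and, where they occur, on $K$ and the column bound
$m$. It depends on nothing else. The $L^2(\Omega)$ norm is
$\|\cdot\|$.

\section{Multigrid on graded meshes}\label{sec:graded}

\subsection{The V-cycle}\label{sec:cycle}

Let $V_\ell$ be the space of continuous, piecewise bilinear functions
on the level $\ell$ mesh that vanish on $\partial\Omega$, so that
$\{0\}=V_0\subset V_1\subset\dots\subset V_J$. We identify functions
with their vectors of interior nodal values, and residuals with linear
functionals. Bilinear interpolation, $P$, is then the inclusion map,
and $P^T$ restricts a functional to a subspace. For a symmetric matrix
$X$ we write $X(v,w)=v^TXw$ and $X[v]=X(v,v)$. Matrix inequalities
refer to quadratic forms unless described as entrywise.

The scheme \eqref{eq:scheme} on level $\ell$ has the form
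\[
A_\ell[v]=\eps^2\sum_TQ_T(|\nabla v|^2)+\sum_p\mu_pv_p^2,
\]
where $Q_T$ is the trapezoidal rule on the cell $T$, and $p$ ranges
over the interior nodes. The first term is a weighted sum of
$(v_p-v_{p'})^2$ over mesh edges. Let $h^\pm_{p,i}$ be the mesh widths
on either side of $p$ in direction $i$, let $\bar h_{p,i}$ be their
mean, and put $\tau_p=\prod_i\bar h_{p,i}$. The two edges at $p$ in
direction $i$ have \emph{weights}
$\eps^2\tau_p/(\bar h_{p,i}h^\pm_{p,i})$. On the finest level,
$\mu_p=\tau_pb(p)$ and $A_J=A$. Each coarser vector $\mu$ is obtained
by applying $P^T$. Since $P^T$ also maps the fine vector $\tau$ to the
coarse one, this amounts to averaging $b$, and
$\beta^2\tau_p\le\mu_p\le b^*\tau_p$ on all levels. On any mesh,
\begin{equation}\label{eq:forms}
A_\ell[v]\simeq\eps^2\|\nabla v\|^2+\|v\|^2\quad(v\in V_\ell),
\qquad
A_\ell[w]\le A_{\ell-1}[w]\quad(w\in V_{\ell-1}).
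\end{equation}
The first relation holds because $Q_T(q^2)\simeq\int_Tq^2$ for
bilinear $q$. The second holds for the diffusion and reaction terms
separately, because $q^2$ is at most its own bilinear interpolant.

Fix $\omega\in[1/2,1)$ and $\nu\ge1$. On each level we are given
symmetric smoothing matrices with
\begin{equation}\label{eq:admissible}
0\le R_{\ell,t}\le2\omega A_\ell^{-1},\qquad t=1,\dots,\nu.
\end{equation}
Set $B_0=0$. For $\ell\ge1$, the V-cycle computes $u=B_\ell f$ as
follows, starting from $u=0$.
\begin{enumerate}
\item For $t=1,\dots,\nu$, add $R_{\ell,t}(f-A_\ell u)$ to $u$.
\item Add $PB_{\ell-1}P^T(f-A_\ell u)$ to $u$.
\item For $t=\nu,\dots,1$, add $R_{\ell,t}(f-A_\ell u)$ to $u$.
\end{enumerate}
We put $B=B_J$. The \emph{contraction number} is $\|I-BA\|_A$.

We use two kinds of smoothing step. In a \emph{zebra step},
$R_{\ell,t}$ is the inverse of the principal submatrix of $A_\ell$ for
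the odd, or the even, mesh lines of one direction, extended by zero.
Thus $R_{\ell,t}\le A_\ell^{-1}$. Alternating zebra smoothing consists
of the four such steps.

In an \emph{incomplete Cholesky step},
$R_{\ell,t}=\omega(LL^T)^{-1}$. Here, after any symmetric permutation
of $A_\ell=[a_{ij}]$, the factor $L=[l_{ij}]$ is lower triangular with
positive diagonal, and $(LL^T)_{ij}=a_{ij}$ whenever $l_{ij}\ne0$. We
recall its sign properties from~\cite{MvdV}. Write
$M=LL^T=A_\ell+E$ and, for $i>j$, put
\begin{equation}\label{eq:psi}
\psi_{ij}=-a_{ij}+\sum_{k<j}l_{ik}l_{jk}.
\end{equation}
If $l_{ij}\ne0$, then $l_{ij}=-\psi_{ij}/l_{jj}$. Otherwise
$E_{ij}=\psi_{ij}$. By induction on $j$, every term in \eqref{eq:psi}
is nonnegative. Hence $E$ and $M^{-1}$ are entrywise nonnegative. The
vector $M^{-1}E\mathbf1=\mathbf1-M^{-1}A_\ell\mathbf1$ has entries
less than $1$, so $M^{-1}E$ has spectral radius less than $1$.
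Therefore $A_\ell\le2M$, which gives \eqref{eq:admissible}.

The next lemma is a form of the usual subspace correction
estimates~\cite{Xu}. We prove it because our coarse matrices are not
Galerkin products. In the computation of $Bf$, let $f_{\ell,t}$ be the
residual on entry to the $t$th pre-smoothing step of level $\ell$, and
define
\[
c_{\ell,t}=R_{\ell,t}f_{\ell,t},\qquad
\Phi_\ell=\sum_tR_{\ell,t}[f_{\ell,t}],\qquad
\Phi=\sum_\ell\Phi_\ell.
\]
By \eqref{eq:admissible},
\begin{equation}\label{eq:corr}
A_\ell[c_{\ell,t}]\le2\omega R_{\ell,t}[f_{\ell,t}].
\end{equation}

\begin{lemma}\label{lem:cycle}
On any mesh, $0\le B\le A^{-1}$, so the contraction number is
$1-\min_{f\ne0}B[f]/A^{-1}[f]$. Moreover,
\[
B[f]\simeq\Phi\lesssim\sum_{\ell,t}R_{\ell,t}\big[f|_{V_\ell}\big].
\]
\end{lemma}

\begin{proof}
Placing a step with matrix $R$ before and after a step with matrix $X$
produces
\begin{equation}\label{eq:wrap}
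X'=2R-RA_\ell R+(I-RA_\ell)X(I-A_\ell R),
\end{equation}
and $A_\ell^{-1}-X'=(I-RA_\ell)(A_\ell^{-1}-X)(I-A_\ell R)$. By
\eqref{eq:forms}, $PA_{\ell-1}^{-1}P^T\le A_\ell^{-1}$, so
$B\le A^{-1}$ by induction. Repeated use of \eqref{eq:wrap} gives
$B[f]=2\Phi-\sum A_\ell[c_{\ell,t}]$. By \eqref{eq:corr}, this lies
between $2(1-\omega)\Phi$ and $2\Phi$.

Now number the pre-smoothing steps $n=1,2,\dots$ in the order
performed. Let step $n$ have residual $f_n$, correction $c_n$ and
system matrix $A_{(n)}$, and put $q_n=\sum_{k\ge n}c_k$. On the level
of step $n$ we have
$\langle f_n,v\rangle=\langle f,v\rangle-\sum_{k<n}A_{(k)}(c_k,v)$.
Hence
\[
\sum_n\langle f,c_n\rangle=\Phi+\sum_nA_{(n)}(c_n,q_{n+1})
=\Phi-\frac12\sum_nA_{(n)}[c_n]
+\frac12\sum_n\big(A_{(n)}[q_n]-A_{(n)}[q_{n+1}]\big).
\]
The last sum is nonnegative, since
$A_{(n)}[q_{n+1}]\le A_{(n+1)}[q_{n+1}]$. So the right side is at
least $(1-\omega)\Phi$. By the Cauchy--Schwarz inequality, the left
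side is at most
$\Phi^{1/2}(\sum R_{\ell,t}[f|_{V_\ell}])^{1/2}$.
\end{proof}

\subsection{The magnitude of the discarded fill-in}\label{sec:fill}

By IC(0) we mean the incomplete factorisation with no fill-in, in the
natural (lexicographic) ordering. For an interior node $p$, let $e(p)$
and $n(p)$ be its east and north neighbours, which may lie on the
boundary. Let $\xi_p$ and $\eta_p$ be the weights of the edges that
join it to them. If $d_p=l_{pp}^2$ is the pivot, the fill-in discarded
when $p$ is eliminated has magnitude
\[
r_p=\xi_p\eta_p/d_p.
\]
We use this definition of $r_p$ next to the boundary as well.

\begin{lemma}\label{lem:fill}
On any tensor-product mesh, the IC(0) matrix $M=LL^T$ satisfies
\begin{equation}\label{eq:Mequiv}
\tfrac14M[v]\le A_\ell[v]+\sum_pr_pv_p^2\le8M[v].
\end{equation}
Furthermore,
\begin{equation}\label{eq:r}
r_p\le\min\{\xi_p,\eta_p\},\qquad
r_p+\mu_p\ge(\xi_p+\mu_p)(\eta_p+\mu_p)/a_{pp}.
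\end{equation}
\end{lemma}

\begin{proof}
We have $d_p=a_{pp}-\xi_{p'}^2/d_{p'}-\eta_{p''}^2/d_{p''}$, where
$p'$ and $p''$ are the west and south neighbours, and boundary terms
are omitted. Induction gives $\xi_p+\eta_p+\mu_p\le d_p\le a_{pp}$.
This proves \eqref{eq:r}, since
$r_p+\mu_p=(\xi_p\eta_p+\mu_pd_p)/d_p$. Next,
\[
M[v]=A_\ell[v]+2\sum_pr_pv_{e(p)}v_{n(p)}
=A_\ell[v]+W-\sum_pr_p(v_{e(p)}-v_{n(p)})^2,
\]
where $W=\sum_pr_p(v_{e(p)}^2+v_{n(p)}^2)$. As
$r_p\le\xi_p\eta_p/(\xi_p+\eta_p)$, we have
\[
r_p(v_{e(p)}-v_{n(p)})^2\le\xi_p(v_{e(p)}-v_p)^2+\eta_p(v_{n(p)}-v_p)^2.
\]
The right sides sum to at most $A_\ell[v]$, so
$W\le M[v]\le A_\ell[v]+W$. The first bound in \eqref{eq:r} gives
$W\le4\sum r_pv_p^2+2A_\ell[v]$ and
$\sum r_pv_p^2\le2W+2A_\ell[v]$. Together with $A_\ell\le2M$, these
inequalities yield \eqref{eq:Mequiv}.
\end{proof}

On a uniform mesh with $\eps\le h$, we get $r_p\simeq\eps^4/h^2$, in
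agreement with the first level of fill-in in~\cite{NM15}. In an edge
layer with uniform widths $h\le k$ and $h\le\eps$, we get
$r_p\simeq\eps^2h/k$, which is the weaker of the two couplings.

To express this in a single formula, let $\rho_\ell$ be the function
that, on each open cell of level $\ell$, equals the smaller of $\eps$
and the longest side of the cell. For $v\in H^1(\Omega)$, define
\[
\tn{v}_\ell^2=\eps^2\big(\|\nabla v\|^2+\|v/\rho_\ell\|^2\big).
\]
Also, let $T_i$ be $A_\ell$ with its off-diagonal entries in direction
$i$ set to zero. The four zebra matrices sum to $\sum_iT_i^{-1}$.

\begin{lemma}\label{lem:smoother}
On a $K$-graded mesh, for all $v\in V_\ell$,
\[
\text{\rm(a)}\quad M[v]\simeq\tn{v}_\ell^2\ \text{ for IC(0)},
\qquad
\text{\rm(b)}\quad\Big(\sum_iT_i^{-1}\Big)^{-1}[v]\simeq\tn{v}_\ell^2.
\]
\end{lemma}

\begin{proof}
Put $\hat h_{p,i}=\min\{\bar h_{p,i},\eps\}$ and
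$\hat\rho_p=\max_i\hat h_{p,i}$. By \eqref{eq:graded},
$\hat h_{p,i}\simeq\min\{h^\pm_{p,i},\eps\}$. So
$\rho_\ell\simeq\hat\rho_p$ on all cells at $p$, and
\begin{equation}\label{eq:nodal}
\tn{v}_\ell^2\simeq A_\ell[v]+\eps^2\sum_p\tau_p\hat\rho_p^{-2}v_p^2.
\end{equation}
Considering $\bar h_{p,i}\ge\eps$ and $\bar h_{p,i}<\eps$ separately,
we also find
\begin{equation}\label{eq:edge}
\mu_p+\frac{\eps^2\tau_p}{\bar h_{p,i}h^\pm_{p,i}}\simeq X_{p,i}
:=\eps^2\tau_p\hat h_{p,i}^{-2}.
\end{equation}
Hence $a_{pp}\simeq X_{p,1}+X_{p,2}$, and \eqref{eq:r} gives
$r_p+\mu_p\simeq\min_iX_{p,i}=\eps^2\tau_p\hat\rho_p^{-2}$. Part (a)
follows from \eqref{eq:Mequiv} and \eqref{eq:nodal}.

The left side of (b) is the minimum of $\sum_iT_i[v^i]$ over all
splittings $v=\sum_iv^i$. By \eqref{eq:edge},
$T_i[v]\simeq A_\ell[v]+\sum_pX_{p,i}v_p^2\gtrsim\tn{v}_\ell^2$, which
gives the lower bound. For the upper bound, take
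\[
v^i_p=\chi_{p,i}v_p,\qquad
\chi_{p,i}=\hat h_{p,i}\Big/\sum_j\hat h_{p,j}.
\]
Then $X_{p,i}\chi_{p,i}^2\le\eps^2\tau_p\hat\rho_p^{-2}$. If $p$ and
$p'$ are interior neighbours at distance $h$, only one of the numbers
$\hat h_{p,j}$ changes from $p$ to $p'$, and it changes by
$\lesssim h$. Thus $|\chi_{p,i}-\chi_{p',i}|\lesssim h/\hat\rho_p$,
and
\[
(v^i_p-v^i_{p'})^2\lesssim(v_p-v_{p'})^2+h^2\hat\rho_p^{-2}v_p^2.
\]
The weight of this edge is at most $2\eps^2\tau_p/h^2$. On edges to
the boundary we use $|v^i_p|\le|v_p|$. Summing, and using
\eqref{eq:nodal}, gives $T_i[v^i]\lesssim\tn{v}_\ell^2$.
\end{proof}

\subsection{A decomposition by length scale}\label{sec:decomp}

We now approximate a given function on level $\ell$ by smoothing it,
equally in all directions, at the local scale $\rho_\ell$. The
approximation is zero on cells with a side of length $\eps$ or more,
where the smoother needs no assistance.

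\begin{lemma}\label{lem:decomp}
On a $K$-graded mesh, for each $u\in V_J$ there are $w_\ell\in V_\ell$,
with $w_0=0$ and $w_J=u$, such that
\begin{equation}\label{eq:decomp}
\sum_{\ell=1}^J\tn{w_\ell-w_{\ell-1}}_\ell^2
+\sum_{\ell=1}^J\ \sup_{0\ne v\in V_\ell}
\frac{A_\ell(w_{\ell-1},v)^2}{\tn{v}_\ell^2}\lesssim A[u].
\end{equation}
\end{lemma}

\begin{proof}
Pointwise statements refer to points $x,x'\in\Omega$ off the mesh
lines.

\emph{Step 1: the functions $\rho_\ell$.} We have $\rho_0=\eps$, and
\begin{gather}
\rho_\ell(x)\le K\max\{\rho_\ell(x'),|x-x'|\},\label{eq:P1}\\
\rho_\ell\le\rho_{\ell-1}\le(K+1)\rho_\ell,\qquad
\rho_\ell\le\tfrac{K}{K+1}\rho_{\ell-1}\ \text{ wherever }
\rho_{\ell-1}<\eps.\label{eq:P2}
\end{gather}
For \eqref{eq:P1}, apply \eqref{eq:graded} in each coordinate. Either
the intervals containing the two points are equal or adjacent, or a
neighbour of the first interval lies between the points. For
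\eqref{eq:P2}, apply \eqref{eq:graded} to the two parts of each
interval of level $\ell-1$.

\emph{Step 2: frequency bands.} Put $s_j=2^{-j}\eps/(4K)$ for
$j\ge0$. Expand $u$ in the Dirichlet eigenfunctions of $-\Delta$,
which are products of sines. Let $g_0$ collect the terms with
eigenvalue at most $s_0^{-2}$, and let $g_j$, for $j\ge1$, collect
those with eigenvalue in $(s_{j-1}^{-2},s_j^{-2}]$. By Parseval's
identity,
\begin{equation}\label{eq:G}
G_j:=\sum_{n=0}^3s_j^{n-1}|D^ng_j|\quad\text{satisfies}\quad
\Gamma:=\sum_j\|G_j\|^2\lesssim\|\nabla u\|^2+\eps^{-2}\|u\|^2
\lesssim\eps^{-2}A[u].
\end{equation}
Let $\theta_{\ell,j}$ be the indicator function of the
$s_j$-neighbourhood of $\{\rho_\ell\le s_j\}$, taken in the whole
space and mollified with radius $s_j$. Then
$0\le\theta_{\ell,j}\le1$ and
$|D^n\theta_{\ell,j}|\lesssim s_j^{-n}$ for $n\le3$. It equals $1$ on
cells with $\rho_\ell\le s_j$. By \eqref{eq:P1}, it vanishes on cells
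with $\rho_\ell>2Ks_j$. Define the finite sums
\[
z_\ell=\sum_j\theta_{\ell,j}g_j.
\]
These are smooth and vanish on $\partial\Omega$. Since $2Ks_j<\eps$,
the function $z_\ell$ vanishes on every cell where $\rho_\ell=\eps$.
In particular $z_0=0$. On every other cell, $\rho_\ell$ is the longest
side.

\emph{Step 3: estimates for $z_\ell$.} By the product rule,
\begin{equation}\label{eq:F}
\rho_\ell|D^2z_\ell|+\rho_\ell^2|D^3z_\ell|+\eps^{-2}\rho_\ell|z_\ell|
\lesssim F_\ell:=\sum_{j:\ \rho_\ell\le2Ks_j}\frac{\rho_\ell}{s_j}G_j.
\end{equation}
At each point, the coefficients in this sum have bounded sum over $j$.
By \eqref{eq:P2} they also have bounded sum over $\ell$. Schur's test
gives
\begin{equation}\label{eq:Fsum}
\sum_\ell\|F_\ell\|^2\lesssim\Gamma.
\end{equation}

The function $\theta_{\ell,j}-\theta_{\ell-1,j}$ vanishes on a level
$\ell$ cell unless $s_j/(K+1)<\rho_\ell\le2Ks_j$ there. At each point
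this allows boundedly many $j$ for each $\ell$ and, by \eqref{eq:P2},
boundedly many $\ell$ for each $j$. Therefore
\begin{equation}\label{eq:incr}
\sum_\ell\tn{z_\ell-z_{\ell-1}}_\ell^2\lesssim\eps^2\Gamma.
\end{equation}

On the finest level,
\[
|u-z_J|/\rho_J\le\sum_{j:\ s_j<\rho_J}(s_j/\rho_J)G_j
\lesssim\Big(\sum_jG_j^2\Big)^{1/2}.
\]
Also, for $i\le j$, integration by parts gives
\[
\Big|\int_\Omega\nabla(\theta_{J,i}g_i)\cdot\nabla(\theta_{J,j}g_j)\Big|
\le\|\Delta(\theta_{J,i}g_i)\|\,\|\theta_{J,j}g_j\|
\lesssim2^{i-j}\|G_i\|\,\|G_j\|,
\]
so that $\|\nabla z_J\|^2\lesssim\Gamma$. Hence
\begin{equation}\label{eq:top}
\tn{u-z_J}_J^2\lesssim A[u].
\end{equation}

\emph{Step 4: interpolation.} For $\ell<J$, let $w_\ell\in V_\ell$ be
the nodal interpolant of $z_\ell$. We use a standard anisotropic
estimate (cf.~\cite{AD}). If $T$ is a box with sides at most $\rho$,
and $w$ interpolates $z$ at its vertices, then
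\begin{equation}\label{eq:interp}
\rho^{-1}\|z-w\|_T+\|\nabla(z-w)\|_T+\min_c\|\nabla w-c\|_T
\lesssim\rho\|D^2z\|_T+\rho^2\|D^3z\|_T,
\end{equation}
where $c$ ranges over constant vectors. To see this, map $T$ to the
unit box, on which $H^2$ embeds in the continuous functions. The map
$z\mapsto w$ reproduces affine functions. The derivative
$\partial_iw$ is obtained from $\partial_iz$ alone, by averaging along
the edges in direction $i$ and interpolating, and this map reproduces
constants. Apply the Bramble--Hilbert lemma to $z$ and to each
$\partial_iz$, use Poincar\'e's inequality for the third term, and
scale back. No aspect ratio enters.

On cells where $\rho_\ell=\eps$, both $z_\ell$ and $w_\ell$ vanish. On
the others, \eqref{eq:interp} applies with $\rho=\rho_\ell$. Thus, by
\eqref{eq:P2} and \eqref{eq:F},
\[
\tn{z_\ell-w_\ell}_{\ell+1}\simeq\tn{z_\ell-w_\ell}_\ell
\lesssim\eps\|F_\ell\|.
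\]
With \eqref{eq:G} and \eqref{eq:Fsum}--\eqref{eq:top}, this bounds the
first sum in \eqref{eq:decomp}.

\emph{Step 5: the second sum.} Let $v\in V_\ell$, and write $w$, $z$,
$\rho$ and $F$ for the quantities on level $\ell-1$. Then
\[
\Big|\int_\Omega\nabla w\cdot\nabla v\Big|
=\Big|\int_\Omega\nabla(w-z)\cdot\nabla v-\int_\Omega v\Delta z\Big|
\lesssim\|F\|\big(\|\nabla v\|+\|v/\rho\|\big).
\]
The trapezoidal rule on level $\ell$ is exact for $c\cdot\nabla v$.
So, on each cell $T$ of level $\ell-1$, its error for
$\nabla w\cdot\nabla v$ is
$\lesssim\min_c\|\nabla w-c\|_T\|\nabla v\|_T\lesssim\|F\|_T\|\nabla v\|_T$.
Finally, by \eqref{eq:F}, \eqref{eq:interp} and $\rho\le\eps$,
\[
\sum_p\mu_p|w_pv_p|\lesssim\|\rho w\|\,\|v/\rho\|
\lesssim\eps^2\|F\|\,\|v/\rho\|.
\]
Since $\rho\ge\rho_\ell$, we obtain
$|A_\ell(w,v)|\lesssim\eps\|F\|\,\tn{v}_\ell$. Now use \eqref{eq:Fsum}
and \eqref{eq:G}.
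\end{proof}

\subsection{Uniform convergence}\label{sec:uniform}

The preceding lemmas combine to give our first main result.

\begin{theorem}\label{thm:2D}
Let $0<\eps\le1$, $\beta^2\le b\le b^*$ and $N=2^J$, and let the mesh
be $K$-graded. Use either $\nu\ge1$ steps of IC(0), damped by
$\omega\in[1/2,1)$, or alternating zebra smoothing. Then
\[
\|I-BA\|_A\le1-c,
\]
where $c>0$ depends only on $K$, $\beta$, $b^*$, $\omega$ and $\nu$.
The set-up, and each cycle, cost $\Oh(N^2)$ operations.
\end{theorem}

\begin{proof}
Put $S_\ell=\sum_tR_{\ell,t}$. By Lemma~\ref{lem:smoother},
$S_\ell^{-1}[v]\simeq\tn{v}_\ell^2$. Given $f$, apply
Lemma~\ref{lem:decomp} to $u=A^{-1}f$. The residual passed from level
$\ell$ to level $\ell-1$ is the restriction of
$f_{\ell,1}-\sum_tA_\ell c_{\ell,t}$. Telescoping therefore gives
\begin{equation}\label{eq:tele}
\langle f,u\rangle=\sum_{\ell=1}^J\Big(
\langle f_{\ell,1},w_\ell-w_{\ell-1}\rangle
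+\sum_tR_{\ell,t}(f_{\ell,t},A_\ell w_{\ell-1})\Big).
\end{equation}
We have $f_{\ell,1}=f_{\ell,t}+\sum_{k<t}A_\ell c_{\ell,k}$, and
$R_{\ell,t}[A_\ell c_{\ell,k}]\le2A_\ell[c_{\ell,k}]\le4\Phi_\ell$ by
\eqref{eq:admissible} and \eqref{eq:corr}. Hence
$S_\ell[f_{\ell,1}]\lesssim\Phi_\ell$. By the Cauchy--Schwarz
inequality, the $\ell$th term in \eqref{eq:tele} is
\[
\lesssim\Phi_\ell^{1/2}\big(\tn{w_\ell-w_{\ell-1}}_\ell
+S_\ell[A_\ell w_{\ell-1}]^{1/2}\big).
\]
Here
$S_\ell[A_\ell w_{\ell-1}]=\sup_vA_\ell(w_{\ell-1},v)^2/S_\ell^{-1}[v]$.
So \eqref{eq:decomp} yields
$\langle f,u\rangle\lesssim\Phi^{1/2}A[u]^{1/2}$. Since
$\langle f,u\rangle=A[u]=A^{-1}[f]$, this means that
$A^{-1}[f]\lesssim\Phi$, and Lemma~\ref{lem:cycle} gives the bound.
The work on level $\ell$ is $\Oh(4^\ell)$.
\end{proof}

Condition \eqref{eq:graded} is easy to check. Suppose that a
one-dimensional mesh equidistributes a positive function $\varphi$,
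meaning that $\varphi$ has the same integral over each interval. Then
so does every coarser level. Suppose also that
$\varphi(x)\le\Lambda\varphi(x')$ whenever $|x-x'|\le\eps$. If $I$ and
$I'$ meet at $x$, and $|I'|<\eps$, then
\[
\Lambda^{-1}\varphi(x)\min\{|I|,\eps\}\le\int_I\varphi=\int_{I'}\varphi
\le\Lambda\varphi(x)|I'|.
\]
So \eqref{eq:graded} holds with $K=\Lambda^2$. The Bakhvalov mesh with
parameters $\kappa,\sigma_0>0$ equidistributes
\[
\varphi(x)=\max\big\{1,\ \kappa\eps^{-1}e^{-\beta x/(\sigma_0\eps)},\
\kappa\eps^{-1}e^{-\beta(1-x)/(\sigma_0\eps)}\big\}
\]
(see~\cite{Linss}). It is therefore $K$-graded with
$K=e^{2\beta/\sigma_0}$, for all $\eps$ and $N$. The geometric grading
given by $\varphi(x)=1/(\eps+\min\{x,1-x\})$ has $K=4$. Directly from
\eqref{eq:graded}, the meshes $x_i=(i/N)^a$, $a\ge1$, have $K=2^a$,
and Chebyshev meshes have $K=3$. The last two examples show that
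Theorem~\ref{thm:2D} covers strongly stretched meshes even when
$\eps=1$.

\subsection{Three dimensions}\label{sec:3D}

Section~\ref{sec:cycle}, Lemma~\ref{lem:smoother}(b) and
Lemma~\ref{lem:decomp} were written so that they apply, with the same
proofs, to the seven-point scheme on $(0,1)^3$. One reads
``trilinear'' for ``bilinear'' and ``plane'' for ``line'', and notes
that $H^2$ still embeds in the continuous functions. Following Thole
and Trottenberg~\cite{TT}, we smooth by planes, solving the plane
problems only approximately.

\begin{theorem}\label{thm:3D}
Consider the seven-point scheme on a $K$-graded mesh of $(0,1)^3$,
with $\eps$, $b$ and $N$ as in Theorem~\ref{thm:2D}. Smooth by the six
zebra plane steps, replacing each plane solve by one cycle of
Theorem~\ref{thm:2D}. Then $\|I-BA\|_A\le1-c$, where $c>0$ depends only
on $K$, $\beta$, $b^*$ and the smoothing parameters of the inner
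cycle. The set-up, and each cycle, cost $\Oh(N^3)$ operations.
\end{theorem}

\begin{proof}
Take a mesh plane whose neighbours are at distances $h^-$ and $h^+$,
and put $\zeta=2\eps^2/(h^-h^+)$. Its diagonal block in $A_\ell$ is a
positive multiple of the five-point matrix with
\[
\eps'=\eps/\sqrt{1+\zeta},\qquad b'_p=(\mu_p/\tau_p+\zeta)/(1+\zeta).
\]
The values $b'_p$ lie between $\min\{1,\beta^2\}$ and $\max\{1,b^*\}$,
and \eqref{eq:graded} remains true when $\eps$ is decreased. By
Theorem~\ref{thm:2D} and Lemma~\ref{lem:cycle}, the matrix of the
inner cycle is at most the inverse of the block, and at least a fixed
positive multiple of it. Planes of the same direction and parity are
uncoupled. So \eqref{eq:admissible} holds, and
$S_\ell\simeq\sum_iT_i^{-1}$. Lemma~\ref{lem:smoother}(b) gives
$S_\ell^{-1}[v]\simeq\tn{v}_\ell^2$, and the proof of
Theorem~\ref{thm:2D} applies. The work on level $\ell$ is
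$\Oh(8^\ell)$.
\end{proof}

\section{Multigrid on Shishkin meshes}\label{sec:shishkin}

We return to two dimensions. Let $N\ge4$ and $0<\sigma\le1/4$. In each
direction, divide $[0,\sigma]$, $[\sigma,1-\sigma]$ and $[1-\sigma,1]$
into $N/4$, $N/2$ and $N/4$ equal intervals. The Shishkin mesh has
$\sigma=\min\{1/4,\ 2\eps\beta^{-1}\ln N\}$, but our estimates hold for
any $\sigma$. Every level $\ell\ge2$ has the same form, with widths
\[
h=\sigma/n\ \le\ H=(1-2\sigma)/(2n),\qquad n=2^{\ell-2}.
\]

\subsection{Failure of the V-cycle}\label{sec:fail}

The difficulty lies where the corner region meets the edge layers.
Take $p=(1-\sigma,1-\sigma)$. On every level $\ell\ge2$, the edges on
the two segments from $p$ to the right and top sides of $\Omega$ have
weight
\[
\alpha=\eps^2\,\frac{H+h}{2h}=\frac{\eps^2}{4\sigma},
\]
while the edges inside the corner square have weight $\eps^2$. The next
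lemma shows that, as a result, no smoothing step responds much to a
point load at $p$.

\begin{lemma}\label{lem:pin}
Let $R$ be a smoothing matrix on a level $\ell\ge2$. For a zebra step,
or an IC(0) step, $R_{pp}\lesssim\sigma/\eps^2$. For any incomplete
Cholesky step, in any ordering, whose factor has at most $m$
off-diagonal nonzeros in each column,
$R_{pp}\lesssim\sigma^{1/2}/\eps^2$.
\end{lemma}

\begin{proof}
For positive definite $X$ we have $(X^{-1})_{pp}=\max_vv_p^2/X[v]$.
Each zebra matrix is at most one of the $T_i^{-1}$, and
$T_i[v]\ge\alpha v_p^2$. For IC(0), we have $\xi_p=\eta_p=\alpha$ and
$a_{pp}\le4\alpha+\mu_p$. So Lemma~\ref{lem:fill} gives
$r_p+\mu_p\ge\alpha/4$ and $M[v]\ge\alpha v_p^2/32$. This proves the
first claim.

For the second, write $M=A_\ell+E$, and let $y$ be column $p$ of
$M^{-1}$. Both $y$ and $E$ are entrywise nonnegative, so all terms on
the right of
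\begin{equation}\label{eq:yp}
y_p=M[y]=A_\ell[y]+\sum_{i,j}E_{ij}y_iy_j
\end{equation}
are nonnegative. Let $Z$ be the set of interior nodes in
$[1-\sigma,1]^2$. We claim that
\begin{equation}\label{eq:mass}
\eps^2\sum_{q\in Z}y_q^2\lesssim y_p.
\end{equation}
If $h>\eps$, this follows from $\mu_q\ge\beta^2h^2$. If $n\le m+2$,
then $Z$ has boundedly many nodes, and each is joined to the boundary
by at most $m+2$ edges of weight at least $\eps^2$. Again
\eqref{eq:mass} follows.

In the remaining case, consider any block of $(m+2)\times(m+2)$ nodes
in the open corner square, ordered as in the factorisation. Call a
pair of its nodes \emph{filled} if they are neighbours or,
recursively, if each forms a filled pair with one node of the block
that precedes both. The grid graph on the block has treewidth
$m+2$~\cite{Bodlaender}. So, whatever the ordering, some node forms
filled pairs with more than $m$ later nodes. Hence there is a filled
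pair $i>j$ with $l_{ij}=0$. Choose one with $j$ as early as possible.

All filled pairs whose earlier node precedes $j$ are retained in $L$.
Consider a filled pair $i'>j'$ with $j'\le j$. If its nodes are
neighbours, then $\psi_{i'j'}\ge\eps^2$ by \eqref{eq:psi}. Otherwise
there is a node $k<j'$ of the block that forms filled pairs with both,
and
\[
\psi_{i'j'}\ge l_{i'k}l_{j'k}=\frac{\psi_{i'k}\psi_{j'k}}{l_{kk}^2}
\ge\frac{\psi_{i'k}\psi_{j'k}}{(4+b^*)\eps^2},
\]
because $l_{kk}^2\le a_{kk}$ and $h\le\eps$. An induction of at most
$(m+2)^2$ steps now gives $E_{ij}=\psi_{ij}\gtrsim\eps^2$. Thus
$\eps^2\min\{y_i,y_j\}^2\lesssim E_{ij}y_iy_j$.

Every $q\in Z$ lies within two edges of such a block. It is therefore
joined to both $i$ and $j$ by paths in $Z$ of bounded length, whose
edges have weight at least $\eps^2$. So $\eps^2y_q^2$ is bounded by a
constant times the sum of $E_{ij}y_iy_j$ and the terms of $A_\ell[y]$
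on these paths. Each such term is used by boundedly many $q$, and
\eqref{eq:mass} follows from \eqref{eq:yp}.

Finally, let $p=q_0,q_1,\dots,q_n$ be the nodes on the segment from
$p$ to the right side of $\Omega$, so that $y_{q_n}=0$. Then
\[
y_p^2=\sum_{i=1}^n(y_{q_{i-1}}^2-y_{q_i}^2)
\le2\Big(\sum_{i=1}^n(y_{q_{i-1}}-y_{q_i})^2\Big)^{1/2}
\Big(\sum_{q\in Z}y_q^2\Big)^{1/2}
\lesssim\Big(\frac{y_p}{\alpha}\Big)^{1/2}
\Big(\frac{y_p}{\eps^2}\Big)^{1/2}.
\]
Hence $R_{pp}=\omega y_p\lesssim\sigma^{1/2}/\eps^2$.
\end{proof}

\begin{theorem}\label{thm:fail}
On the piecewise uniform mesh above, let each smoothing step be a
zebra step, or an incomplete Cholesky step damped by
$\omega\in[1/2,1)$ with at most $m$ off-diagonal nonzeros per column.
The orderings and patterns are arbitrary, and may depend on $\eps$, the
level and the step. Then
\begin{equation}\label{eq:fail}
\|I-BA\|_A\ge1-C\sigma^\gamma
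\Big(1+\frac1{\sigma N}+\frac1{(\eps N)^2}\Big)\ln N
\end{equation}
with $\gamma=1/2$, where $C$ depends only on $\beta$, $b^*$, $\omega$,
$\nu$ and $m$. If only zebra steps and IC(0) steps are used, then
\eqref{eq:fail} holds with $\gamma=1$.
\end{theorem}

\begin{proof}
Let $f$ be evaluation at $p$. For $\ell\ge2$, the point $p$ is a node,
so Lemma~\ref{lem:pin} gives
$R_{\ell,t}[f|_{V_\ell}]\lesssim\sigma^\gamma/\eps^2$. On level $1$,
the only basis function has the value $4\sigma^2$ at $p$, and
$A_1\ge4\eps^2$. So $R_{1,t}[f|_{V_1}]\le8\sigma^4/\eps^2$. By
Lemma~\ref{lem:cycle},
\[
B[f]\lesssim\eps^{-2}\sigma^\gamma\ln N.
\]

Now let $h$ and $H$ refer to the finest level, and let $a$ be the
largest multiple of $h$ not exceeding $\min\{H,\sigma\}$. Then
$a\ge\min\{H,\sigma\}/2$. Let $\phi$ be the hat function with value
$1$ at $1-\sigma$ and support $[1-\sigma-H,\,1-\sigma+a]$. The
function $u=\phi(x)\phi(y)$ belongs to $V_J$, and $u_p=1$. By
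\eqref{eq:forms} and $H\le2/N$,
\[
\frac1{A^{-1}[f]}\le A[u]\lesssim\eps^2\frac Ha+H^2
\lesssim\eps^2\Big(1+\frac1{\sigma N}+\frac1{(\eps N)^2}\Big).
\]
The contraction number is at least $1-B[f]/A^{-1}[f]$, which gives
\eqref{eq:fail}.
\end{proof}

For the Shishkin mesh with $\sigma<1/4$, and IC(0) or zebra smoothing,
\eqref{eq:fail} becomes
\[
\|I-BA\|_A\ge1-C\Big(\eps\ln^2N+\frac{\ln N}N+\frac{\ln^2N}{\eps N^2}\Big).
\]
So the contraction number tends to $1$ throughout the range
$N^{-2}\ln^2N\ll\eps\ll(\ln N)^{-2}$. Taking $\eps=1/N$ in
\eqref{eq:fail} gives the two bounds quoted in
Section~\ref{sec:intro}.

For zebra smoothing, Galerkin coarse matrices do not help. They satisfy
\eqref{eq:forms}, so Lemma~\ref{lem:cycle} still applies, and their
zebra matrices are spectrally equivalent to those used above. Thus
\eqref{eq:fail} holds for them with $\gamma=1$.

\subsection{A robust cycle}\label{sec:amli}

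The failure cannot be detected by a two-grid analysis, as the case
$s=2$ of the next lemma shows.

\begin{lemma}\label{lem:twogrid}
On the piecewise uniform mesh, let $s=2^k\ge2$ and $\ell-k\ge2$. Let
$P$ interpolate from level $\ell-k$ to level $\ell$, and let $X$ be
symmetric with $\frac12A_{\ell-k}^{-1}\le X\le A_{\ell-k}^{-1}$. Let
$\tilde B$ consist of a damped IC(0) step, a correction with $PXP^T$,
and another damped IC(0) step. Then
\[
\lambda A_\ell^{-1}\le\tilde B\le A_\ell^{-1},\qquad
\lambda=c/(s^3\ln s),
\]
where $c\in(0,1)$ depends only on $\beta$, $b^*$ and $\omega$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:wrap} as before. Given $f$, let
$u=A_\ell^{-1}f$, let $w\in V_{\ell-k}$ be its nodal interpolant, and
put $v=u-w$. Write $D_\ell$ for the diffusion part of $A_\ell$. Each
coarse edge consists of $s$ fine edges that have the same weight as
it does, and at a coarse node $\tau_q$ is $s^2$ times its fine value.
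So $D_{\ell-k}[w]\le sD_\ell[u]$ and
$A_{\ell-k}[w]\lesssim s^2A_\ell[u]$. By \eqref{eq:forms} and the
remark following it, $D_\ell[v]\lesssim sA_\ell[u]$ and
$A_\ell[v]\lesssim s^2A_\ell[u]$.

We next bound $\sum_qr_qv_q^2$, using $r_q\le\min\{\xi_q,\eta_q\}$ and
the fact that $v$ vanishes at coarse nodes. If $q$ lies within a
coarse edge, then $r_qv_q^2$ is at most $s$ times the part of
$D_\ell[v]$ on that edge. If $q$ lies in an open coarse cell, every
fine edge of the closed cell that is not in $\partial\Omega$ has
weight at least $r_q/2$. On a square grid with $s$ intervals each way,
the squared difference of any two values is at most $C\ln s$ times the
sum of the squared differences along edges. (This is the discrete
Sobolev inequality; see~\cite{Yserentant}.) So $r_qv_q^2$ is at most
$C\ln s$ times the part of $D_\ell[v]$ on the closed cell. Summing
gives $\sum r_qv_q^2\lesssim s^2\ln s\,D_\ell[v]$. By
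\eqref{eq:Mequiv}, $M[v]\lesssim s^3\ln s\,A_\ell[u]$.

With $R=\omega M^{-1}$ and $f'=(I-A_\ell R)f$, we have
$\tilde B[f]\simeq R[f]+X[P^Tf']$ by \eqref{eq:wrap}. Therefore
\[
A_\ell[u]=\langle f,v\rangle+\langle f',w\rangle+A_\ell(Rf,w)
\lesssim\tilde B[f]^{1/2}\big(M[v]+A_{\ell-k}[w]\big)^{1/2},
\]
and the lower bound follows.
\end{proof}

Since $\lambda^{-1/2}$ grows more slowly than the reduction $s^2$ in
the number of unknowns, we can use the polynomial stabilisation of
Axelsson and Vassilevski~\cite{AV}.

\begin{theorem}\label{thm:amli}
On the piecewise uniform mesh, for all $0<\eps\le1$, $0<\sigma\le1/4$
and $N=2^J\ge4$, recursive Chebyshev acceleration of the method of
Lemma~\ref{lem:twogrid}, with a sufficiently large fixed $s$, gives a
symmetric matrix $X_J$ such that
$\frac12A^{-1}\le X_J\le A^{-1}$. It can be set up and applied in
$\Oh(N^2)$ operations. Both $s$ and the implied constant depend only
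on $\beta$, $b^*$ and $\omega$.
\end{theorem}

\begin{proof}
Use the levels $J,J-k,J-2k,\dots$, stopping at the first one with
$\ell<k+2$, where we put $X_\ell=A_\ell^{-1}$. On the others, form
$\tilde B$ with $X=X_{\ell-k}$. Let $X_\ell$ be $3/4$ times the result
of $t=\lceil\lambda^{-1/2}\rceil$ Chebyshev steps for the interval
$[\lambda,1]$, preconditioned by $\tilde B$ and started from zero. On
that interval the error polynomial is bounded by
\[
2\Big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\Big)^t\le2e^{-2}<\frac13.
\]
Hence $\frac12A_\ell^{-1}\le X_\ell\le A_\ell^{-1}$, which continues
the induction. Fix $s$ so large that $t\le s^2/2$. The work satisfies
$W_\ell\le t(C4^\ell+W_{\ell-k})$, and so $W_J=\Oh(4^J)$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The suggestion in~\cite{NM15}, that the small fill-in of
\eqref{eq:scheme} be discarded, leads to parameter robust solvers of
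linear cost. On Bakhvalov meshes, and on all $K$-graded meshes, it is
enough to discard all of the fill-in and use the damped factorisation
in a standard V-cycle. The long recurrences that produce exponentially
small entries in the exact factor are then never formed. On Shishkin
meshes, no ordering and no bounded amount of fill-in per column makes
this cycle robust, although polynomial stabilisation does.

The analysis is in exact arithmetic, and the constants have not been
optimised. In particular, the value of $s$ that the proof of
Theorem~\ref{thm:amli} supplies is not intended for practical use.
Condition \eqref{eq:graded} is sufficient for uniform convergence, and
Theorem~\ref{thm:fail} shows that it cannot be omitted, but we do not
claim that it is necessary. That theorem concerns the stationary
V-cycle with standard coarsening and bilinear interpolation. It does
not determine the behaviour on Shishkin meshes of the W-cycle, of
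operator-dependent interpolation, or of outer conjugate gradient
acceleration.

\end{document}
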